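\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\Wtwo}{\mathsf{W}_2}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}

\title{Estimation of Stochastic Optimal Transport Maps\\ from Few Source Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

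\begin{document}
\maketitle

\begin{abstract}
Nietert and Goldfeld evaluate a stochastic transport map by adding its excess cost to the $p$-Wasserstein distance between its output law and the target. Their main theorem bounds this error by $\widetilde O(n^{-1/(d+2p)})$ in $\R^d$, and the dominant term comes from the $n$ source samples. We determine the optimal form of this term. Suppose that $p\ge2$, $d>2p$, and the two distributions are a constant distance apart. Then the minimax error from $n$ source and $m$ target samples has exact order $n^{-2/(d+2p)}+m^{-1/d}$. The source term is the square of the previous one, and is polynomially smaller than the rate $n^{-1/d}$ at which the source itself can be estimated. More generally, we give the minimax rate jointly in $n$, $m$, and the separation, for all $p\ge1$ and $d\ge1$, up to a logarithm when $d=2p$ and up to constants otherwise. The upper bounds are uniform over all source distributions. They are attained by a mixture of small optimal assignments, computable in time almost linear in $nm$. For the quadratic cost and a target density bounded above and below on a cube, the sharp source term improves to $n^{-2/(d+2)}$.
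\end{abstract}

\section{Introduction}

Optimal transport (OT) turns a source distribution $\mu$ on $\R^d$ into a target distribution $\nu$ at the least possible cost. In general this requires splitting mass, so the object to be learned is a Markov kernel $\kappa$, which sends $x$ to a random point with law $\kappa_x$. Write $\kappa_\sharp\mu=\int\kappa_x\,d\mu(x)$ for its output law and
\[
\Cost(\kappa)=\Bigl(\iint\|x-y\|^p\,d\kappa_x(y)\,d\mu(x)\Bigr)^{1/p}
\]
for its cost. The Wasserstein distance $\Wp(\mu,\nu)$ is the minimum of $\Cost(\kappa)$ subject to $\kappa_\sharp\mu=\nu$. Nietert and Goldfeld \cite{NG} introduced the \emph{transportation error}
\begin{equation}\label{eq:error}
\cE_p(\kappa;\mu,\nu)=\bigl[\Cost(\kappa)-\Wp(\mu,\nu)\bigr]_++\Wp(\kappa_\sharp\mu,\nu),
\end{equation}
whose two terms they call the optimality gap and the feasibility gap. Unlike the $L^p$ distance to a Brenier map, it remains meaningful when optimal maps are irregular, non-unique, or nonexistent.

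Their main result \cite[Theorem 2]{NG} assumes that $\nu$ is sub-Gaussian and $\E_\mu\|X\|^{2p}\le1$. From $n$ samples of each distribution, a rounding estimator achieves risk $\widetilde O(n^{-1/(d+2p)})$ in time $n^{2+o_d(1)}$. They also note a lower bound of $n^{-1/(d\vee2p)}$ and ask for the true rate. These two bounds concern different samples. The lower bound holds because $\nu$ must be estimated, while the dominant term of the upper bound comes from a histogram of $\mu$. This leaves open how much has to be learned about the source.

\subsection{Sharp Source Rates and Contributions}

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$, and keep track of a lower bound $\Delta\ge0$ on $\Wp(\mu,\nu)$. Put $\alpha=p\wedge2$ and, for $d>2p$,
\begin{equation}\label{eq:rate}
\psi_n(\Delta)=n^{-1/d}\bigl(1\vee\Delta n^{1/d}\bigr)^{-\theta},\qquad
\theta=\frac{(\alpha-1)(d-2p)}{d+2p(\alpha-1)}\in[0,1).
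\end{equation}
In Section~\ref{sec:estimation} we prove that the minimax risk under $\cE_p$ has order $\psi_n(\Delta)+m^{-1/d}$, uniformly over $\Delta\in[0,1/4]$. The special case $m=n$, $\Delta=0$ gives $n^{-1/d}$, the rate of distribution estimation. Our main finding is that the source term is much smaller than this whenever $p>1$ and there is a nontrivial distance to travel. For fixed $\Delta>0$,
\[
\psi_n(\Delta)\asymp n^{-2/(d+2p)}\quad(p\ge2),\qquad\qquad
\psi_n(\Delta)\asymp n^{-p/(d+2p(p-1))}\quad(1\le p\le2).
\]
Thus, for $p\ge2$, order $\eps^{-(d/2+p)}$ source samples are necessary and sufficient for error $\eps$. The guarantee of \cite{NG} asks for $\eps^{-(d+2p)}$, and estimating $\mu$ to accuracy $\eps$ takes $\eps^{-d}$. We also remove the moment bound on $\mu$. If that bound is kept, the estimator adapts to unknown $\Delta$. For $d\le2p$, we show that separation does not change the exponent $1/(2p)$.

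The estimator inserts the query point into a small batch of source samples and matches the batch to equally many target samples. Section~\ref{sec:basic} gives the two properties of random assignments on which its analysis rests. In Section~\ref{sec:regular} we take $p=2$ and targets with two-sided density bounds, for which the sharp source term is $n^{-2/(d+2)}$. If the density is also Lipschitz, this is the full minimax rate at $m=n$, with no regularity of the source or of the optimal kernel.

\paragraph{Related work.}
Rates for deterministic maps in $L^2$ have been studied since \cite{HR}, under regularity of the Brenier potential; see also \cite{BM}. Balakrishnan \cite{Bal} considers feasibility alone, with a known source. The benchmark for the loss \eqref{eq:error} is \cite{NG}.

It is known that the OT \emph{value} is easier to estimate for separated measures \cite{CRLVP,MNW}, and that its rate is governed by the simpler marginal \cite{HSM}. Closest to our work, Kato and Wang \cite{KW} show that for compact supports, $d>2p$, and $m=n$, the minimax rate for estimating $\Wp(\mu,\nu)$ is $n^{-1/d}\wedge\Delta^{1-\alpha}n^{-\alpha/d}$ up to logarithms. They match the midpoints of two samples from an optimal coupling. Lemma~\ref{lem:bias} extends their bias bound to arbitrary sources by varying the interpolation time across scales. The two devices that create separation in our lower bound, an isolated atom and a translation, also appear in \cite{KW}. The feasibility gap has no counterpart in value estimation, and it leads to different exponents.

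Inserting a test point into an assignment problem is an idea from conformal prediction, and the formula in Step~3 of our estimator appears in Ndiaye \cite{Ndi}. The same exchangeability is used to bound costs in online matching \cite{CKKZ}. Averaging over small subsamples is classical \cite{BY}, and averaged minibatch OT plans are studied in \cite{Fat,BDN}. The tree in the proof of Lemma~\ref{lem:insertion} is the linkage tree of Sturmfels and Zelevinsky \cite{SZ}.

\subsection{Preliminaries}

\paragraph{Notation.}
Throughout, $p\ge1$, $D=d\vee2p$, $[k]=\{1,\dots,k\}$, and $e_1,\dots,e_d$ is the standard basis. We write $\cP_p(\R^d)$ for the distributions with finite $p$th moment, and $\hat\mu_k,\hat\nu_k$ for independent empirical measures on $k$ points. Set
\[
r_k=\begin{cases}k^{-1/D},&d\ne2p,\\ k^{-1/D}\log^{1/p}(2k),&d=2p,\end{cases}
\qquad\qquad \chi_k(v)=v\wedge\sqrt{v/k}.
\]
Running times treat $p,d$ as fixed. Real arithmetic, rounding, $p$th powers, and uniform random draws have unit cost. We use the following tail condition on the target.

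\begin{assumption}\label{ass:target}
$\E_\nu\|Y\|^q\le M$ for some $M\ge1$ and finite $q$, where $\frac1p-\frac1q>\frac\alpha d$ if $d>2p$, and $q>2p$ if $d\le2p$.
\end{assumption}

Every $1$-sub-Gaussian $\nu$ satisfies this with $q,M$ depending only on $p,d$, since $\alpha/d<1/p$ when $d>2p$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $p,d,q,M$. They never depend on $\mu$.

\paragraph{Stability and dyadic bounds.}
The first fact follows from the triangle inequality; part (a) is \cite[Lemma 3]{NG}.

\begin{fact}[Stability of $\cE_p$]\label{fact:stability}
(a) $|\cE_p(\kappa;\mu,\nu)-\cE_p(\kappa;\mu,\nu')|\le2\Wp(\nu,\nu')$. (b) If $\hat Y,\hat Y'$ are coupled outputs of $\kappa,\kappa'$ on a common input $X\sim\mu$, then $|\cE_p(\kappa;\mu,\nu)-\cE_p(\kappa';\mu,\nu)|\le2(\E\|\hat Y-\hat Y'\|^p)^{1/p}$.
\end{fact}

Let $H_0=(-1,1]^d$ and $H_j=2^jH_0\setminus2^{j-1}H_0$ for $j\ge1$. Let $\cQ_{j,\ell}$ consist of the intersections of $H_j$ with the $2^{\ell d}$ congruent dyadic subcubes of $2^jH_0$.

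\begin{fact}[Dyadic bound, {\cite[Lemmas 5 and 6]{FG}}]\label{fact:dyadic}
For all probability measures $\nu,\nu'$ on $\R^d$,
\[
\Wp(\nu',\nu)^p\lesssim\sum_{j,\ell\ge0}2^{p(j-\ell)}\sum_{Q\in\cQ_{j,\ell}}|\nu'(Q)-\nu(Q)|.
\]
\end{fact}

\section{Basic Properties of Random Assignments}\label{sec:basic}

We begin by showing that the cost of an estimator only needs to be controlled on average. The proofs for this section are in Appendix~\ref{app:basic}.

\begin{lemma}[Risk decomposition]\label{lem:decomp}
Every random kernel $\hat\kappa$ satisfies
\[
\E\,\cE_p(\hat\kappa;\mu,\nu)\le\bigl(\E\,\Cost(\hat\kappa)^p\bigr)^{1/p}-\Wp(\mu,\nu)+2\,\E\,\Wp(\hat\kappa_\sharp\mu,\nu).
\]
\end{lemma}

The next lemma controls the feasibility gap. It describes where a fresh row goes when it completes an assignment problem, and it involves no geometry.

\begin{lemma}[Inserting a row]\label{lem:insertion}
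Let $c_1,\dots,c_k$ be i.i.d.\ vectors in $\R^k$ such that, almost surely, a unique permutation $\tau$ minimizes $\sum_ic_i(\tau(i))$. Put $w_j=\Pr(\tau(k)=j\mid c_1,\dots,c_{k-1})$. Then $\E w_j=1/k$, and for all $f\in\R^k$,
\[
\Var\Bigl(\sum_jf_jw_j\Bigr)\le\frac1{k^2}\sum_jf_j^2.
\]
\end{lemma}

The optimality gap is governed by the bias of the empirical assignment cost,
\[
b_k=\bigl(\E\,\Wp(\hat\mu_k,\hat\nu_k)^p\bigr)^{1/p}-\Wp(\mu,\nu).
\]

\begin{lemma}[Bias for an arbitrary source]\label{lem:bias}
Let $\nu$ satisfy Assumption~\ref{ass:target}, let $\mu\in\cP_p(\R^d)$, and put $W=\Wp(\mu,\nu)$. Then (i) $b_k\lesssim r_k$, and (ii) if $d>2p$ and $W>0$, then $b_k\lesssim k^{-\alpha/d}(W\wedge1)^{1-\alpha}$.
\end{lemma}

For compactly supported measures, part (ii) follows from \cite{MNW,KW}. Here $\hat\mu_k$ may converge to $\mu$ arbitrarily slowly.

\section{Minimax Estimation and Computation}\label{sec:estimation}

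\textbf{Insertion estimator.}
We assume $n\le m$, discarding source samples otherwise. Fix a batch size $k\in[n]$, and set $B=\lfloor n/k\rfloor$, $A=\lfloor m/(Bk)\rfloor$, and $\gamma=n^{-p}$. All variables $U$ below are independent and uniform on $[0,1]$.
\begin{enumerate}
\item Form disjoint source batches $S_1,\dots,S_B$ of $k-1$ samples each. Form disjoint target batches $T_{ab}$ of $k$ samples each, for $a\in[A]$ and $b\in[B]$.
\item For each $(a,b)$, write $S_b=(x_1,\dots,x_{k-1})$ and $T_{ab}=(z_1,\dots,z_k)$, and draw costs $c_i(j)=\|x_i-z_j\|^p+\gamma U_{ij}$. For each $j\in[k]$, store the least cost $V_j$ of a bijection from the rows $[k-1]$ to the columns $[k]\setminus\{j\}$.
\item Return the following kernel $\hat\kappa$. On input $x$, pick $(a,b)$ uniformly, draw fresh $U_1,\dots,U_k$, and output the point $z_j$ of $T_{ab}$ minimizing $\|x-z_j\|^p+\gamma U_j+V_j$.
\end{enumerate}
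The output is the partner of $x$ in the optimal assignment of $(S_b,x)$ to $T_{ab}$ under the perturbed costs.

\begin{theorem}[Insertion estimator]\label{thm:upper}
Let $\nu$ satisfy Assumption~\ref{ass:target}, let $\Delta\in[0,1]$, and let $\mu\in\cP_p(\R^d)$ be any distribution with $\Wp(\mu,\nu)\ge\Delta$. For a batch size depending only on $n,m,\Delta,p,d$,
\[
\E\,\cE_p(\hat\kappa;\mu,\nu)\lesssim
\begin{cases}\psi_n(\Delta)+m^{-1/d},&d>2p,\\ r_{n\wedge m},&d\le2p.\end{cases}
\]
The same bound holds for a version with rounded costs that is built in time $(nm)^{1+o(1)}\log(2+C_\infty)$, where $C_\infty=\max_{i,j}\|X_i-Y_j\|$, and evaluated in time $O(k)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By exchangeability, the query pays the average cost of a batch, so the optimality gap contributes $b_k$. By Lemma~\ref{lem:insertion}, each batch has an unbiased output law with controlled variance at every scale. Averaging over $B$ source batches then gains a factor $B^{-1/2}$ in the source part of $\Wp^p$. This gives
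\begin{equation}\label{eq:master}
\E\,\cE_p(\hat\kappa;\mu,\nu)\lesssim b_k+(k/n)^{1/(2p)}r_k+r_m+1/n.
\end{equation}
When $d>2p$, the second term decreases as the batches get smaller. For $p\ge2$ and constant $\Delta$, the first term is $O(k^{-2/d})$, and the two balance at $k\asymp n^{d/(d+2p)}$. No estimator can avoid this trade-off.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\Delta\in[0,1/4]$. For every estimator $\hat\kappa$, possibly randomized, there are $\mu,\nu$ supported in the unit ball with $\Wp(\mu,\nu)\ge\Delta$ and
\[
\E\,\cE_p(\hat\kappa;\mu,\nu)\gtrsim_{p,d}
\begin{cases}\psi_n(\Delta)+m^{-1/d},&d>2p,\\ (n\wedge m)^{-1/(2p)},&d\le2p.\end{cases}
\]
The lower bounds $\psi_n(\Delta)$ and $n^{-1/(2p)}$ hold even if $\nu$ is known.
\end{theorem}

The proof in Appendix~\ref{app:lower} puts $\nu$ on a grid and perturbs the source weights by an amount too small to detect reliably. A kernel can erase the perturbation by mixing neighboring grid points, but then it pays in the optimality gap. If it does not mix, a small feasibility gap reveals the perturbation.

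Under the moment condition of \cite[Theorem 2]{NG}, the separation need not be known. See Appendix~\ref{app:adapt} for the proof.

\begin{corollary}[Unknown separation]\label{cor:adapt}
Let $d>2p$ and $n,m\ge2$. There is a single estimator such that, for all $\nu$ satisfying Assumption~\ref{ass:target} and all $\mu$ with $\E_\mu\|X\|^{2p}\le1$,
\[
\E\,\cE_p(\hat\kappa;\mu,\nu)\lesssim\psi_n\bigl(1\wedge\Wp(\mu,\nu)\bigr)+m^{-1/d}.
\]
\end{corollary}

\begin{remark}[Values, kernels, and distributions]
Take $p\ge2$, $d>2p$, compact supports, and constant separation. The source term is $n^{-2/d}$ for estimating $\Wp(\mu,\nu)$, up to logarithms \cite{KW}. It is $n^{-2/(d+2p)}$ for estimating a kernel, and $n^{-1/d}$ for estimating $\mu$. Kernel estimation thus lies strictly between the other two tasks.
\end{remark}

\section{Faster Rates with Regular Targets}\label{sec:regular}

The hard target in Theorem~\ref{thm:lower} is discrete, so misplaced mass must travel a full grid step to be corrected. A lower bound on the target density makes such corrections cheaper. Fix $L\ge1$, and let $\cD$ be any nonempty class of distributions on $[0,1]^d$ whose densities take values in $[1/L,L]$. Write
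\[
\mathfrak D_m=\inf_{\tilde\nu}\sup_{\nu\in\cD}\E\,\Wtwo(\tilde\nu,\nu)
\]
for the minimax risk of estimating $\nu\in\cD$ from $m$ samples.

\begin{theorem}[Regular targets]\label{thm:regular}
Let $p=2$, $d\ge5$, and $\Delta\in(0,1]$. Then
\[
\inf_{\hat\kappa}\ \sup_{\substack{\mu\in\cP_2(\R^d),\ \nu\in\cD\\ \Wtwo(\mu,\nu)\ge\Delta}}\E\,\cE_2(\hat\kappa;\mu,\nu)\ \asymp_{d,L,\Delta}\ n^{-2/(d+2)}+\mathfrak D_m .
\]
\end{theorem}

The proof is in Appendix~\ref{app:regular}. Taking $\cD$ to be a singleton shows that $n^{-2/(d+2)}$ is the exact rate for each known target of this type. If the densities in $\cD$ lie in a H\"older ball of smoothness $s$, then $\mathfrak D_m\lesssim m^{-(1+s)/(d+2s)}$ \cite{NWB}. Hence, already at $m=n$, every $s>0$ gives a rate faster than $n^{-1/d}$, and every $s\ge1$ gives exactly $n^{-2/(d+2)}$. The fast rates in \cite[Corollary 2]{NG} need no separation or lower density bound, but they require a smooth source and a Lipschitz optimal kernel.

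\section{Discussion}

A good transport kernel must reproduce the target accurately, but it can be found well before the source has been learned. We have determined the size of this gain for every separation, with upper bounds that are uniform in the source.

Some questions remain. Our bounds differ by a logarithm at $d=2p$, and we have not treated targets with heavier tails than Assumption~\ref{ass:target} allows. Theorem~\ref{thm:regular} is limited to $p=2$ and $d\ge5$. Finally, the stated running time relies on a theoretical minimum-cost flow algorithm, and we have not studied the estimator empirically.

\appendix

\section{Proofs for Section~\ref{sec:basic}}\label{app:basic}

We first record a standard summation, as in \cite{FG}. If a set of mass $v\le1$ is split into at most $2^{\ell d}$ cells of masses $v_Q$, then $\sum_Q\chi_k(v_Q)\le v\wedge\sqrt{v2^{\ell d}/k}$ by Cauchy--Schwarz. Splitting the following sum at $2^{\ell d}=kv$ gives
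\begin{equation}\label{eq:levels}
\sum_{\ell\ge0}2^{-p\ell}\Bigl(v\wedge\sqrt{v2^{\ell d}/k}\Bigr)\lesssim v^{1-p/D}\,r_k^p.
\end{equation}
Suppose that $\E_\nu\|Y\|^q\le M$ with $\frac1p-\frac1q>\frac1D$, as is the case under Assumption~\ref{ass:target}. Then $\nu(H_j)\lesssim2^{-jq}$ and $q(1-p/D)>p$, so
\begin{equation}\label{eq:shells}
\sum_{j,\ell\ge0}2^{p(j-\ell)}\sum_{Q\in\cQ_{j,\ell}}\chi_k(\nu(Q))\lesssim r_k^p\sum_{j\ge0}2^{jp-jq(1-p/D)}\lesssim r_k^p.
\end{equation}
Since $\E|\hat\nu_k(Q)-\nu(Q)|\le2\chi_k(\nu(Q))$, Fact~\ref{fact:dyadic} yields in particular
\begin{equation}\label{eq:empirical}
\E\,\Wp(\hat\nu_k,\nu)^p\lesssim r_k^p.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Put $W=\Wp(\mu,\nu)$ and $F=\Wp(\hat\kappa_\sharp\mu,\nu)$. We have $\Cost(\hat\kappa)\ge\Wp(\mu,\hat\kappa_\sharp\mu)\ge W-F$, so $[\Cost(\hat\kappa)-W]_+\le\Cost(\hat\kappa)-W+F$. Add $F$, take expectations, and apply Jensen's inequality.\qed

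\subsection{Proof of Lemma~\ref{lem:insertion}}

Exchangeability of the rows gives $\E w_j=1/k$. Add one more independent row $c_0$. For $a\in\{0,\dots,k\}$, let $\tau_a$ be the optimal bijection from the rows other than $a$ to the columns. Almost surely each $\tau_a$ is unique.

Consider the directed graph on the rows with an arc $u\to v$ of length $c_u(\tau_0(v))-c_v(\tau_0(v))$ whenever $v\notin\{0,u\}$. The arc stands for row $u$ taking the column that $\tau_0$ gives to $v$. Bijections omitting a row $a\neq0$ correspond exactly to vertex-disjoint unions of a simple path from $0$ to $a$ and some cycles. The cost of the bijection minus that of $\tau_0$ is the total length of these arcs. Every cycle has positive length, because $\tau_0$ is uniquely optimal. Hence $\tau_a$ corresponds to the unique shortest path from $0$ to $a$. Initial segments of shortest paths are shortest, so these paths form a spanning tree rooted at $0$.

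Label the edge from $v$ to its parent by $\tau_0(v)$. Each column then labels exactly one edge. For $v\ne a$, the column $\tau_a(v)$ is the label of the first edge on the tree path from $v$ to $a$. Indeed, an ancestor of $a$ takes the column of its child in the direction of $a$, and every other row keeps its column.

Thus $(\tau_b(a),\tau_a(b))$ lists the first and last labels on the path from $a$ to $b$. In a tree, exactly one path has two given distinct edges as its first and last edge. A single edge is both first and last for exactly two ordered pairs of endpoints. So exactly $1+\mathbf 1\{j=l\}$ ordered pairs $a\ne b$ satisfy $\tau_b(a)=j$ and $\tau_a(b)=l$.

Given $c_1,\dots,c_{k-1}$, the columns $\tau_0(k)$ and $\tau_k(0)$ are independent with law $w$. By exchangeability of the $k(k+1)$ ordered pairs,
\[
\E\,w_jw_l=\Pr\bigl(\tau_0(k)=j,\ \tau_k(0)=l\bigr)=\frac{1+\mathbf 1\{j=l\}}{k(k+1)}.
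\]
It follows that $\E(\sum_jf_jw_j)^2\le k^{-2}(\sum_jf_j)^2+k^{-2}\sum_jf_j^2$. The first term on the right is the squared mean.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}

We need a bound on the cost of exchanging the endpoints of two segments that pass close to each other at the same interpolation time.

\begin{lemma}[Exchanging endpoints]\label{lem:swap}
Let $p>1$, $\lambda\ge1$, and $x,y,x',y'\in\R^d$. Put $u=x-y$, $u'=x'-y'$, and $w=y-y'+(u-u')/(2\lambda)$. Then
\[
\delta:=\|x-y'\|^p+\|x'-y\|^p-\|u\|^p-\|u'\|^p\ \lesssim_p\ \lambda^{\alpha-1}\|w\|^\alpha\bigl(\|u\|+\|u'\|+\|w\|\bigr)^{p-\alpha}.
\]
\end{lemma}

\begin{proof}
Put $s=1/(2\lambda)$, $a=x-x'$, and $b=y-y'$. Then $w=sa+(1-s)b$ and
\begin{equation}\label{eq:corners}
x-y'=(1-s)u+su'+w,\qquad x'-y=su+(1-s)u'-w.
\end{equation}
For a convex $C^2$ function $h$, define $\delta_h$ like $\delta$, with $h$ in place of $\|\cdot\|^p$. Then $\delta_h=\langle a,Hb\rangle$, where
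\[
H=\int_0^1\!\!\int_0^1\nabla^2h(u'+t_1a-t_2b)\,dt_1\,dt_2
\]
is symmetric and positive semidefinite. Therefore $4s(1-s)\langle a,Hb\rangle\le\langle w,Hw\rangle$. As $4s(1-s)\ge1/\lambda$,
\begin{equation}\label{eq:hessian}
\delta_h\le\lambda\|H\|_{\mathrm{op}}\|w\|^2.
\end{equation}
For $p\ge2$, take $h=\|\cdot\|^p$. The Hessian is evaluated on the parallelogram with corners $u,u',x-y',x'-y$. By \eqref{eq:corners}, $\|H\|_{\mathrm{op}}\lesssim_p(\|u\|+\|u'\|+\|w\|)^{p-2}$, which proves the claim.

For $1<p<2$ and $r>0$, let $h_r(v)=r(\sqrt{r^2+\|v\|^2}-r)$. This function is convex and $r$-Lipschitz, and $\nabla^2h_r\preceq I$. So $\delta_{h_r}\le\lambda\|w\|^2$ by \eqref{eq:hessian}, and $\delta_{h_r}\le2r\|w\|$ by \eqref{eq:corners} and convexity. The integral $\int_0^\infty h_r(v)r^{p-3}\,dr$ converges, and by scaling it is a positive constant times $\|v\|^p$. Hence
\[
\delta\lesssim_p\int_0^\infty\bigl(\lambda\|w\|^2\wedge2r\|w\|\bigr)r^{p-3}\,dr\lesssim_p\lambda^{p-1}\|w\|^p.\qedhere
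\]
\end{proof}

We now prove Lemma~\ref{lem:bias}. Let $\pi$ be an optimal coupling of $\mu$ and $\nu$, and draw two independent samples of size $k$ from $\pi$. Denote the empirical marginals of the first by $\hat\mu_k,\hat\nu_k'$ and those of the second by $\hat\mu_k',\hat\nu_k$.

\paragraph{Part (i).}
We have $\Wp(\hat\mu_k,\hat\nu_k)\le\Wp(\hat\mu_k,\hat\nu_k')+\Wp(\hat\nu_k',\nu)+\Wp(\nu,\hat\nu_k)$. The first sample couples its own marginals, so $\E\,\Wp(\hat\mu_k,\hat\nu_k')^p\le W^p$. Minkowski's inequality and \eqref{eq:empirical} give $b_k\lesssim r_k$.

\paragraph{Part (ii).}
By part (i), we may assume $p>1$ and $W\ge k^{-1/d}$. Put $S=1\vee W$ and partition $\R^d\times\R^d$ into the strata
\[
E_i=\bigl\{(x,y):2^i\le1+\|y\|^q+(\|x-y\|/S)^p<2^{i+1}\bigr\},\qquad i\ge0.
\]
By Markov's inequality, $v_i:=\pi(E_i)\le(M+2)2^{-i}$. Define the increasing sequences
\[
R_i=2^{(i+1)/q},\qquad\lambda_i=S\,2^{(i+1)(1/p-1/q)}\ge1.
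\]
On $E_i$ we have $\|y\|\le R_i$ and $\|x-y\|\le\lambda_iR_i$. So the map $(x,y)\mapsto y+(x-y)/(2\lambda_i)$ sends $E_i$ into $(-2R_i,2R_i]^d$. Call the preimages of the $2^{\ell d}$ dyadic subcubes of this cube the level-$\ell$ cells of $E_i$.

We pair the first sample with the second greedily. Fix $\ell_0\ge1$ with $2^{-\ell_0}\le k^{-1/d}$. For $\ell=\ell_0,\dots,0$ in turn, form as many new pairs as possible within each level-$\ell$ cell, and give their points the label $\zeta=2^{-\ell}$. Finally, pair the leftover points arbitrarily and give them the label $\zeta=1$.

After level $\ell$, the number of unpaired points in a level-$\ell$ cell $Q$ is the absolute difference of the two sample counts in $Q$. Its mean is at most $2k\chi_k(\pi(Q))$. A point with label $2^{-\ell}$, where $\ell<\ell_0$, was unpaired after level $\ell+1$. So \eqref{eq:levels} gives
\begin{equation}\label{eq:labels}
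\E\,\frac1k\sum_{\text{points in }E_i}\zeta^p\lesssim v_i2^{-p\ell_0}+v_i^{1-p/d}k^{-p/d}\lesssim2^{-i(1-p/d)}k^{-p/d}.
\end{equation}

Consider a pair $(x,y),(x',y')$, and let $i$ be the larger of its two stratum indices. With $\delta,u,u'$ as in Lemma~\ref{lem:swap}, we claim that
\begin{equation}\label{eq:pair}
\delta\lesssim\lambda_i^{\alpha-1}(R_i\zeta)^\alpha\bigl(\|u\|+\|u'\|+R_i\zeta\bigr)^{p-\alpha}.
\end{equation}
For a pair formed within a cell, this is Lemma~\ref{lem:swap} with $\lambda=\lambda_i$, since $\|w\|\le4\sqrt dR_i\zeta$. For a leftover pair, $\|y-y'\|\le2R_i$, so the mean value theorem gives $\delta\lesssim R_i(\|u\|+\|u'\|+R_i)^{p-1}$. Then \eqref{eq:pair} follows from $\|u\|+\|u'\|+R_i\le3\lambda_iR_i$.

Set $\rho=(\lambda_i/S)^{1-1/\alpha}R_i\zeta$, which is at least $R_i\zeta$. Then
\[
\delta\lesssim S^{\alpha-1}\rho^\alpha\bigl(\|u\|+\|u'\|+\rho\bigr)^{p-\alpha},\qquad
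\rho^p=2^{(i+1)[1-(1-p/q)/\alpha]}\zeta^p.
\]
Now choose one of the $k$ pairs uniformly at random. Charging each pair to a point in its higher stratum, we get from \eqref{eq:labels} that
\[
\E\rho^p\lesssim k^{-p/d}\sum_{i\ge0}2^{i[p/d-(1-p/q)/\alpha]}\lesssim k^{-p/d}.
\]
The series converges by Assumption~\ref{ass:target}. Also $\E\|u\|^p=\E\|u'\|^p=W^p$. H\"older's inequality and $W\ge k^{-1/d}$ now give $\E\delta\lesssim S^{\alpha-1}k^{-\alpha/d}W^{p-\alpha}$.

The pairing couples $\hat\mu_k$ with $\hat\nu_k$, and also $\hat\mu_k'$ with $\hat\nu_k'$. These two pairs of measures have the same law, so $2\,\E\,\Wp(\hat\mu_k,\hat\nu_k)^p\le2W^p+\E\delta$. By concavity of the $p$th root,
\[
b_k\le\frac{\E\delta}{2pW^{p-1}}\lesssim k^{-\alpha/d}(S/W)^{\alpha-1}=k^{-\alpha/d}(W\wedge1)^{1-\alpha}.
\]
This proves the lemma.\qed

\section{Proofs for Section~\ref{sec:estimation}}

For $d>2p$, we use the exponent $\beta=2p(\alpha-1)/(d+2p(\alpha-1))\in[0,1)$. It satisfies
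\begin{equation}\label{eq:exponents}
\alpha-1-\alpha\beta=\theta=\beta\Bigl(\frac d{2p}-1\Bigr).
\end{equation}
We also write $\Lambda=1\vee\Delta n^{1/d}\in[1,n^{1/d}]$, so that $\psi_n(\Delta)=n^{-1/d}\Lambda^{-\theta}$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The reduction to $n\le m$ loses nothing, since $\psi_m(\Delta)\le m^{-1/d}$. Note that $Bk\ge n/2$ and $ABk\ge m/2$.

\paragraph{Cost.}
Fix $(a,b)$ and condition on $T_{ab}$. Regard a fresh query $x_k\sim\mu$, with its noise variables, as the $k$th row of the cost matrix. The pairs $(x_i,c_i)$, $i\in[k]$, are i.i.d. The optimal permutation $\tau$ is almost surely unique, and Step~3 outputs $z_{\tau(k)}$. By exchangeability,
\begin{equation}\label{eq:cost}
\E\,\Cost(\hat\kappa)^p=\E\,\frac1k\sum_i\|x_i-z_{\tau(i)}\|^p\le\E\,\frac1k\sum_ic_i(\tau(i))\le\E\,\Wp(\hat\mu_k,\hat\nu_k)^p+\gamma.
\end{equation}
Thus $(\E\,\Cost(\hat\kappa)^p)^{1/p}-\Wp(\mu,\nu)\le b_k+1/n$.

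\paragraph{Feasibility.}
Fix a Borel set $Q$ and put $v=\nu(Q)$. Let $N_{ab}$ count the points of $T_{ab}$ in $Q$. These counts are i.i.d.\ binomial with parameters $k$ and $v$. The mass $\hat\kappa_\sharp\mu(Q)$ is the average over $(a,b)$ of $\sum_jw_j\mathbf 1\{z_j\in Q\}$, where $w$ is the vector from Lemma~\ref{lem:insertion} for that pair of batches.

Given all target samples, the $(a,b)$ term has mean $N_{ab}/k$ and standard deviation at most $\sqrt{N_{ab}}/k$. The groups of terms with different $b$ are conditionally independent. By Minkowski's inequality within each group, the conditional variance of $\hat\kappa_\sharp\mu(Q)$ is at most
\[
\frac1{B^2k^2}\sum_{b}\Bigl(\frac1A\sum_a\sqrt{N_{ab}}\Bigr)^2.
\]
Each square has expectation at most $(\E\sqrt{N_{11}})^2+kv/A$. Since $N_{11}$ is a nonnegative integer, $\E\sqrt{N_{11}}\le kv\wedge\sqrt{kv}=k\chi_k(v)$. The conditional mean of $\hat\kappa_\sharp\mu(Q)$ has expectation $v$ and variance at most $v/(ABk)$. Therefore
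\[
\E\bigl(\hat\kappa_\sharp\mu(Q)-v\bigr)^2\le\frac{\chi_k(v)^2}B+\frac{4v}m.
\]
We also have the trivial bound $\E|\hat\kappa_\sharp\mu(Q)-v|\le2v$. Together these give
\[
\E|\hat\kappa_\sharp\mu(Q)-v|\le B^{-1/2}\chi_k(v)+2\chi_m(v).
\]
By Fact~\ref{fact:dyadic} and \eqref{eq:shells}, $\E\,\Wp(\hat\kappa_\sharp\mu,\nu)^p\lesssim(k/n)^{1/2}r_k^p+r_m^p$. Lemma~\ref{lem:decomp} now proves \eqref{eq:master}.

\paragraph{Batch size.}
If $d\le2p$, take $k=n$ and use Lemma~\ref{lem:bias}(i). If $d>2p$, then $b_k\lesssim k^{-\alpha/d}(\Lambda n^{-1/d})^{1-\alpha}$ for all $k\le n$. This follows from Lemma~\ref{lem:bias}(ii) when $\Lambda>1$, and from part (i) when $\Lambda=1$. For any $\Lambda'\in[1,n^{1/d}]$, the choice $k=\lceil n(\Lambda')^{-\beta d}\rceil$ in \eqref{eq:master} gives
\begin{equation}\label{eq:tuned}
\E\,\cE_p(\hat\kappa;\mu,\nu)\lesssim n^{-1/d}\bigl((\Lambda')^{\alpha\beta}\Lambda^{1-\alpha}+(\Lambda')^{-\theta}\bigr)+m^{-1/d}.
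\end{equation}
Here we used \eqref{eq:exponents}, and absorbed $1/n\le n^{-2/d}\le n^{-1/d}(\Lambda')^{-\theta}$. Taking $\Lambda'=\Lambda$ proves the risk bound.

\paragraph{Computation.}
Round the costs in Step~2 down to multiples of $\gamma^2/k^3$. Each $V_j$ changes by at most $\gamma^2/k^2$, so the law of $(\gamma U_j+V_j)_{j\in[k]}$ changes by at most $\gamma/k$ in total variation. Given the training data, the query, and $(a,b)$, the exact and rounded outputs $\hat Y,\hat Y'$ can thus be coupled to differ with probability at most $\gamma/k$. Hence
\[
\E\|\hat Y-\hat Y'\|^p\le\frac\gamma k\,2^p\,\E\sum_j\|z_j\|^p\lesssim n^{-p}.
\]
By Fact~\ref{fact:stability}(b), the risk changes by $O(1/n)$.

After rescaling, the costs are integers bounded by a polynomial in $n$ and $2+C_\infty$. We use the algorithm of \cite{flow}. It computes an exact integral minimum-cost flow in time $N^{1+o(1)}\log U\log C$, for a network with $N$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value.

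For each $(a,b)$, one call gives $V_k$ and an optimal bijection $\tau$ avoiding column $k$. Form a graph on the columns, with arcs $j\to l$ of length $c_i(l)-c_i(j)$, where $j<k$ and $i=\tau^{-1}(j)$. It has no negative cycle. A bijection avoiding $j$ differs from $\tau$ by a path from $j$ to $k$ and disjoint cycles, so $V_j-V_k$ is the distance from $j$ to $k$. A second call, with capacities $k$, routes one unit from every $j<k$ to $k$. An optimal flow uses only arcs with zero reduced length relative to these distances, so a backward search in its support finds all of them.

Both networks have $O(k^2)$ arcs, and there are $AB\le m/k$ pairs $(a,b)$. The total time is at most $mn^{1+o(1)}\log(2+C_\infty)$. Step~3 takes time $O(k)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the Varshamov--Gilbert bound and Fano's inequality \cite[Chapter 2]{Tsy} in the following form, where $\Ham$ is the Hamming distance.

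\begin{fact}[Testing on the cube]\label{fact:fano}
For $N\ge8$ there is a set $\Omega\subseteq\{\pm1\}^N$ with more than $2^{N/8}$ elements and $\Ham(\omega,\omega')\ge N/8$ for distinct $\omega,\omega'\in\Omega$. If laws indexed by $\Omega$ have pairwise KL divergences at most $N/100$, then every test for $\omega$ errs with probability at least $1/4$ under some $\omega\in\Omega$.
\end{fact}

The next lemma shows that a good kernel for an approximate translation cannot mix much.

\begin{lemma}[Approximate translations]\label{lem:rigid}
Let $p\ge2$, $0<\sigma\le t$, and $\eta\le1$. Suppose that $\nu$ is obtained from $\nu'$ by moving mass at most $\eta$ a distance at most $\sigma$, orthogonally to $e_1$. Let $Z\sim\nu'$, let $\mu$ be the law of $X=Z+te_1$, and let $\hat Y\sim\kappa_X$. If $\cE_p(\kappa;\mu,\nu)\le\eps\le t$, then $\E\|Z-\hat Y\|^2\lesssim_p\eta\sigma^2+t\eps$.
\end{lemma}

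\begin{proof}
Put $W=\Wp(\mu,\nu)$. The given coupling shows that $W^p\le t^p+\eta[(t^2+\sigma^2)^{p/2}-t^p]$. Hence $W\le2t$ and $W^2\le t^2+C_p\eta\sigma^2$. Since $p\ge2$,
\[
\E\|X-\hat Y\|^2\le\Cost(\kappa)^2\le(W+\eps)^2\le t^2+C_p\eta\sigma^2+5t\eps.
\]
The first coordinate has the same law under $\nu'$ and $\nu$, so $|\E\langle e_1,Z-\hat Y\rangle|\le\Wp(\nu,\kappa_\sharp\mu)\le\eps$. Expanding the square gives $\E\|X-\hat Y\|^2\ge t^2-2t\eps+\E\|Z-\hat Y\|^2$.
\end{proof}

\paragraph{Construction.}
Fix a real $k\in[1,n]$ and a small constant $c_0=c_0(p)\le1/2$. Let $J$ be the least even integer with $J\ge16k^{1/d}$, and set
\[
K=J^d,\qquad\sigma=\frac1{8\sqrt d\,J},\qquad\eta=c_0\sqrt{k/n},\qquad t=2\Delta\vee\sigma\le\tfrac12.
\]
Let $G=\sigma[J]^d$, $o=e_1/2$, and $\nu=\frac12\delta_o+\frac12\Unif(G)$. The points of $G$ have norm at most $1/8$, and distinct points of $\supp\nu$ are at least $\sigma$ apart. Split $G$ into $K/2$ pairs $\{z,z+\sigma e_d\}$. For $\omega\in\{\pm1\}^{K/2}$, let $\nu_\omega$ give mass $1/2$ to $o$, and masses $(1+\eta\omega_i)/(2K)$ and $(1-\eta\omega_i)/(2K)$ to the points of the $i$th pair. Define $\mu_\omega=\Phi_\sharp\nu_\omega$, with an injective map $\Phi$ chosen as follows.
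\begin{itemize}
\item If $p\ge2$ and $d\ge2$, let $\Phi(z)=z+te_1$ for all $z$, and set $\bar\alpha=2$.
\item Otherwise, let $\Phi(o)=o+te_1$ and $\Phi(z)=z$ on $G$, and set $\bar\alpha=p$.
\end{itemize}
All these measures are supported in the unit ball. The atom $\Phi(o)$ is at distance $t$ from $\supp\nu$, so $\Wp(\mu_\omega,\nu)\ge2^{-1/p}t\ge\Delta$. Put
\[
\eps=c_0\min\bigl\{\sigma^{\bar\alpha}t^{1-\bar\alpha},\ \sigma\eta^{1/p}\bigr\}\le\sigma.
\]
Call a kernel \emph{good for $\omega$} if its outputs lie in $\supp\nu$ and $\cE_p(\kappa;\mu_\omega,\nu)\le\eps$. Such a kernel defines a stochastic matrix $P(z,\cdot)=\kappa_{\Phi(z)}$ on $\supp\nu$.

\paragraph{A good kernel rarely mixes.}
Let $\kappa$ be good for $\omega$, and put $h=\sum_{z\in G}\nu_\omega(z)(1-P(z,z))$. In the first case above, Lemma~\ref{lem:rigid} gives $h\sigma^2\lesssim_p\eta\sigma^2+t\eps$. In the second case, $W=\Wp(\mu_\omega,\nu)$ satisfies $W^p\le t^p/2+\eta\sigma^p\le t^p$, and so
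\[
\tfrac12t^p+h\sigma^p\le\Cost(\kappa)^p\le(W+\eps)^p\le\tfrac12t^p+\eta\sigma^p+p\eps(2t)^{p-1}.
\]
In both cases $h\lesssim_p\eta+\eps t^{\bar\alpha-1}\sigma^{-\bar\alpha}\le2c_0$.

\paragraph{A good kernel identifies $\omega$.}
Suppose that $\kappa$ is good for both $\omega$ and $\omega'$, and let $f=\nu_\omega-\nu_{\omega'}$, viewed as a row vector. Since the support is $\sigma$-separated, $\|\nu_\omega P-\nu\|_1\le2(\eps/\sigma)^p\le2c_0\eta$, and likewise for $\omega'$. Thus $\|fP\|_1\le4c_0\eta$. Moreover, $f(o)=0$ and $|f(z)|\le\eta/K\le4\eta\nu_\omega(z)$ on $G$, so
\[
\|f-fP\|_1\le2\sum_{z\in G}|f(z)|(1-P(z,z))\le8\eta h.
\]
Since $\|f\|_1=2\eta\Ham(\omega,\omega')/K$, we get $\Ham(\omega,\omega')\lesssim_pc_0K$. For small $c_0$ this is less than $K/16$. A kernel is therefore good for at most one element of the set $\Omega$ from Fact~\ref{fact:fano}, with $N=K/2$.

\paragraph{The source term.}
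Bounding KL by $\chi^2$ gives $\mathrm{KL}(\mu_\omega^{\otimes n}\|\mu_{\omega'}^{\otimes n})\le4n\eta^2=4c_0^2k\le N/100$ for small $c_0$. The target does not depend on $\omega$. Given any estimator, project its outputs to a nearest point of $\supp\nu$, as in \cite{NG}. This moves the output by at most the feasibility gap in $L^p$, so it multiplies $\cE_p$ by at most $3$, by Fact~\ref{fact:stability}(b). By Fact~\ref{fact:fano}, for some $\omega$ the projected kernel fails to be good for $\omega$ with probability at least $1/4$. The original estimator thus has risk at least $\eps/12$.

If $d\le2p$, take $k=1$, which gives $\eps\gtrsim n^{-1/(2p)}$. If $d>2p$, then $\bar\alpha=\alpha$, and we take $k=n\Lambda^{-\beta d}$. Now $\sigma\asymp n^{-1/d}\Lambda^\beta$, $t\lesssim n^{-1/d}\Lambda$, and $\eta\asymp\Lambda^{-\beta d/2}$. By \eqref{eq:exponents}, both terms in the definition of $\eps$ are $\gtrsim\psi_n(\Delta)$.

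\paragraph{The target term.}
This is the reduction to distribution estimation from \cite{NG}, combined with a standard bound \cite{SP}. Take $\mu=\delta_{e_1}$ and use the measures $\nu_\omega$, with $m$ in place of $n$, as targets. Then $\Wp(\mu,\nu_\omega)\ge1/2$ and $\cE_p(\kappa;\mu,\nu_\omega)\ge\Wp(\kappa_{e_1},\nu_\omega)$. Distinct $\omega,\omega'\in\Omega$ satisfy $\Wp(\nu_\omega,\nu_{\omega'})^p\ge\sigma^p\eta/16$. By Fact~\ref{fact:fano}, the risk is $\gtrsim\sigma\eta^{1/p}\asymp k^{-1/d}(k/m)^{1/(2p)}$. The choices $k=1$ and $k=m$ give $m^{-1/D}$. The larger of the source and target terms is at least half of their sum.\qed

\subsection{Proof of Corollary~\ref{cor:adapt}}\label{app:adapt}

Assume $n\le m$ as before. Hold out $\lfloor n/2\rfloor$ points of each sample, and let $\hat\Delta$ be the minimum of $1$ and the $\Wp$ distance between their empirical measures. Put $\Delta=1\wedge\Wp(\mu,\nu)$. The bound \eqref{eq:empirical} also applies to $\mu$, with $q=2p$, because $d>2p$. Hence $\E|\hat\Delta-\Delta|\lesssim n^{-1/d}$.

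Let $n,m$ now denote the remaining sample sizes, which differ from the original ones by at most a factor of $2$. Run the estimator on the remaining data with $\Lambda'=1\vee\hat\Delta n^{1/d}$. Then $\E|\Lambda'-\Lambda|\lesssim1$. Both $\Lambda'/\Lambda$ and $\Lambda/\Lambda'$ are at most $1+|\Lambda'-\Lambda|$, and $\alpha\beta,\theta\in[0,1]$ by \eqref{eq:exponents}. Given the held-out data, \eqref{eq:tuned} therefore bounds the risk by a constant times $\psi_n(\Delta)(1+|\Lambda'-\Lambda|)+m^{-1/d}$. Taking expectations completes the proof.\qed

\section{Proofs for Section~\ref{sec:regular}}\label{app:regular}

In this appendix, constants may depend on $d,L,\Delta$.

\subsection{Proof of Theorem~\ref{thm:regular} (Upper Bound)}

First suppose that $\nu\in\cD$ is known. Take $k=\lceil n^{d/(d+2)}\rceil$ and form the source batches $S_1,\dots,S_B$ as before. At each query, choose $b$ uniformly, draw a fresh target batch $Z_1,\dots,Z_k\sim\nu$ and fresh noise, and apply Steps~2 and~3. Call this kernel $\bar\kappa$. The cost bound \eqref{eq:cost} still holds. Moreover, $\bar\kappa_\sharp\mu=\frac1B\sum_b\nu_b$, where
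\[
\nu_b=\E\Bigl[\sum_jw_j\delta_{Z_j}\Bigm|S_b\Bigr]
\]
are i.i.d.\ random measures with mean $\nu$, and $w$ is as in Lemma~\ref{lem:insertion}.

Let $(\phi_\xi)_{\xi\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2([0,1]^d)$, and put $v_\xi=\Var(\int\phi_\xi\,d\nu_1)$. Conditioning on the target batch and using Lemma~\ref{lem:insertion},
\[
v_\xi\le\Var\Bigl(\sum_jw_j\phi_\xi(Z_j)\Bigr)\le\frac2k\int\phi_\xi^2\,d\nu\le\frac{2L}k.
\]
By symmetry of the columns, $\nu_1$ has density $g(z)=k\,\E[w_1\mid S_1,Z_1=z]$ with respect to $\nu$. Jensen's inequality and Lemma~\ref{lem:insertion} give $\E\int g^2\,d\nu\le k^2\E w_1^2\le2$. Parseval's identity then yields $\sum_\xi v_\xi\le2L$.

We apply Peyre's inequality \cite[Theorem 1]{Pey}, which states that
\[
\Wtwo(\nu',\nu)\le2\sup\Bigl\{\int\phi\,d(\nu'-\nu):\int\|\nabla\phi\|^2\,d\nu\le1\Bigr\}.
\]
The density of $\nu$ is at least $1/L$, so expanding $\phi$ in the cosine basis gives
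\[
\E\,\Wtwo(\bar\kappa_\sharp\mu,\nu)^2\lesssim\frac1B\sum_{\xi\ne0}\frac{v_\xi}{\|\xi\|^2}
\lesssim\frac1B\Bigl(\frac1k\sum_{0<\|\xi\|\le k^{1/d}}\|\xi\|^{-2}+k^{-2/d}\Bigr)\lesssim\frac{k^{-2/d}}B.
\]
By Lemmas~\ref{lem:decomp} and~\ref{lem:bias}, the risk of $\bar\kappa$ is always $O(1)$. If $\Wtwo(\mu,\nu)\ge\Delta/2$, it is at most a constant times
\[
k^{-2/d}+(k/n)^{1/2}k^{-1/d}+1/n\lesssim n^{-2/(d+2)}.
\]

For unknown $\nu$, take an estimator with worst-case risk at most $\mathfrak D_m+1/n$, and replace it by the nearest element $\tilde\nu$ of a finite $1/n$-net of $(\cD,\Wtwo)$. Then $\tilde\nu\in\cD$ and $\E\,\Wtwo(\tilde\nu,\nu)\le2\mathfrak D_m+3/n$. Use the kernel $\bar\kappa$ for the target $\tilde\nu$, which is independent of the source sample. Either $\Wtwo(\mu,\tilde\nu)\ge\Delta/2$, or $\Wtwo(\tilde\nu,\nu)\ge\Delta/2$. In both cases, Fact~\ref{fact:stability}(a) bounds the conditional risk by a constant times $n^{-2/(d+2)}+\Wtwo(\tilde\nu,\nu)$. Taking expectations gives the upper bound.\qed

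\subsection{Proof of Theorem~\ref{thm:regular} (Lower Bound)}

The source $\delta_{2e_1}$ is at distance at least $1$ from every $\nu\in\cD$. Its feasibility gap alone gives the lower bound $\mathfrak D_m$.

For the other term, fix any $\nu\in\cD$, with density $f$. Let $J=\lceil2n^{1/(d+2)}\rceil$, $K=J^d$, and $\sigma=1/J$. For a small constant $c_0\le1/(2L)$, put $\eta=c_0\sigma$ and $\eps=c_0\eta\sigma$. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, that satisfies $|\varphi|\le1$ and is odd under $z_d\mapsto1-z_d$. Divide $[0,1]^d$ into $K$ cubes $a_i+[0,\sigma]^d$, and put $\varphi_i(z)=\varphi((z-a_i)/\sigma)$. For $\omega\in\{\pm1\}^K$, let $\nu_\omega$ have density
\[
f+\eta\sum_i\omega_i\varphi_i\ge\frac1{2L}\quad\text{on }[0,1]^d,
\]
and let $\mu_\omega$ be its translate by $e_1$. Reflecting the excess mass within each cube turns $\nu_\omega$ into $\nu$, so Lemma~\ref{lem:rigid} applies with $t=1$. Comparing the means of the first coordinate shows that $\Wtwo(\mu_\omega,\nu)\ge1\ge\Delta$.

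Suppose that a kernel $\kappa$ has error at most $\eps$ for both $\mu_\omega$ and $\mu_{\omega'}$. Put $g=\sum_i(\omega_i-\omega_i')\varphi_i$ and $Pg(z)=\int g\,d\kappa_{z+e_1}$. Then $|g|\le2$, the function $g$ is $O(1/\sigma)$-Lipschitz on $\R^d$, and $\nu_\omega-\nu_{\omega'}$ has density $\eta g$. Both feasibility gaps are at most $\eps$, so
\[
\int g\,Pg\,dz=\frac1\eta\int g\,d(\kappa_\sharp\mu_\omega-\kappa_\sharp\mu_{\omega'})\lesssim\frac\eps{\eta\sigma}=c_0.
\]
With $Z\sim\nu_\omega$ and $\hat Y\sim\kappa_{Z+e_1}$, Lemma~\ref{lem:rigid} gives $\E\|Z-\hat Y\|^2\lesssim c_0\sigma^2$. Hence
\[
\int g\,(g-Pg)\,dz\le4L\,\E|g(Z)-g(\hat Y)|\lesssim\sqrt{c_0}.
\]
The two left-hand sides add up to $\int g^2\,dz=4\|\varphi\|_{L^2}^2\Ham(\omega,\omega')/K$. For small $c_0$, this forces $\Ham(\omega,\omega')<K/8$.

Finally, $\mathrm{KL}(\mu_\omega^{\otimes n}\|\mu_{\omega'}^{\otimes n})\le8Ln\eta^2\le8Lc_0^2K\le K/100$ for small $c_0$. By Fact~\ref{fact:fano} with $N=K$, every estimator has error above $\eps$ with probability at least $1/4$ under some $\omega$. Since $\eps\asymp n^{-2/(d+2)}$, the proof is complete.\qed

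\end{document}
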